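# Optimal Gradient Complexity of Inexact TD Under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference (TD) learning with a target network converges linearly under force dominance, even when curvature is bounded only by a profile $\ell(\cdot)$ of the gradient norm. The known guarantee pays for the curvature $\ell(3M/2)$ at every step, where $M$ is the largest gradient on a ball containing the initialization. We remove $M$ from the theory and require the profile only at the fixed-point target. First, a longer stepsize gives an $M$-free contraction for every profile and every number of inner steps. Second, we give an accelerated TD method and matching lower bounds. Together they determine the deterministic gradient complexity for every profile $L_0+L_1s^p$, up to factors depending only on $p$. The costs of bootstrapping and curvature growth add when $1\le p\le2$. Outside this range they interact, and for $p>2$ the interaction can rule out acceleration altogether. If the profile also holds at all nearby targets, the interaction disappears for $p>2$, and we determine that complexity as well.

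## 1 Introduction

TD learning underlies much of value-based reinforcement learning (Sutton, 1988; Mnih et al., 2015). With a target network, it can be written as the recursion

$$\theta_{t+1}\approx\arg\min_w H(\theta_t,w),$$

where $\theta$ is the target parameter and $w$ is the online parameter. Asadi et al. (2023) proved linear convergence for smooth $H$ under *force dominance*: the strong convexity $F_w$ in $w$ exceeds the sensitivity $F_\theta$ to the target.

The paper *Global Linear Convergence of Inexact TD Under Generalized Smoothness*, cited below as GLC, extends this to curvature bounded by $\ell(\|\nabla_wH\|)$. Its Theorem 5.1 states that $K$ inner steps of size $\gamma_0\le1/(2\ell(3M/2))$ give

$$\|\theta_{t+1}-\theta^\star\|^2\le\big[\eta^2+(1-\eta^2)(1-F_w\gamma_0)^K\big]\|\theta_t-\theta^\star\|^2,\qquad \eta=F_\theta/F_w. \tag{1}$$

Here $M$ is the maximum of $\|\nabla_wH(\theta,w)\|$ over $\theta,w$ within the initial distance $R$ of the fixed point $\theta^\star$. Accuracy $\varepsilon$ is thus certified after order $\frac{\ell(3M/2)}{F_w-F_\theta}\ln\frac R\varepsilon$ gradients.

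This bound can be very large. For affine profiles, $M$ can be exponential in $R$. For $\ell(s)=L_0+L_1s^p$ with $p>1$, it need not be bounded in terms of $R$ at all. We ask how much of this cost is necessary.

### 1.1 Contributions

- **Contraction without a gradient envelope.** Changing only the stepsize gives a contraction that is never worse than (1) and is bounded independently of $M$ (Theorem 4.5).
- **Optimal complexity.** One accelerated method matches our lower bounds for every power profile, with no logarithmic gap (Theorem 5.1). For any profile, the cost of growth is an additive term that stays bounded as $\varepsilon\to0$.
- **An interaction between bootstrapping and curvature growth.** We identify a cost that is absent from both smooth TD and static minimization, and prove it unavoidable. It can dominate exactly when $p\notin[1,2]$.
- **The value of a uniform profile.** For $p>2$, a second method removes this cost when all nearby targets share the profile.

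## 2 Problem Setting

Consider value prediction in a discounted Markov reward process with Bellman operator $T$, state weights $d$, and approximator $v(\cdot;w)$. The usual objective is

$$H(\theta,w)=\tfrac12\sum_s d(s)\big((Tv(\cdot;\theta))(s)-v(s;w)\big)^2 .$$

Other losses and regularizers give other objectives. We therefore treat a general $H:\mathbb R^d\times\mathbb R^d\to\mathbb R$, differentiable in $w$, and write $G=\nabla_wH$.

### 2.1 Two-level Optimization and Its Cost

> **Algorithm 1: Inexact TD.** For $t=0,1,\dots$:
> 1. Set $w_{t,0}=\theta_t$.
> 2. For $k=0,\dots,K-1$, set $w_{t,k+1}=w_{t,k}-\gamma_{t,k}G(\theta_t,w_{t,k})$.
> 3. Set $\theta_{t+1}=w_{t,K}$.

More generally, a *method* deterministically queries pairs $(\theta,w)$, receives $H(\theta,w)$ and $G(\theta,w)$, and returns a point. It knows $\ell,F_w,F_\theta$, a starting point $\theta_0$, and a bound $R\ge\|\theta_0-\theta^\star\|$. Its cost is the number of queries. Our algorithms use only $G$.

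## 3 Generalized-Smoothness Preliminaries

A *profile* is a continuous nondecreasing function $\ell:[0,\infty)\to(0,\infty)$.

**Definition 3.1** (Generalized smoothness). *A differentiable $h:\mathbb R^d\to\mathbb R$ is $\ell$-smooth if, for all $w$,*

$$\operatorname{lip}\nabla h(w):=\limsup_{u,v\to w,\;u\ne v}\frac{\|\nabla h(u)-\nabla h(v)\|}{\|u-v\|}\le\ell(\|\nabla h(w)\|).$$

For twice differentiable $h$, this is the Hessian condition of Li et al. (2023) used in GLC. Define

$$q(s)=\int_0^s\frac{dt}{\ell(t)},\qquad \Omega(s)=\int_0^{|s|}q(t)\,dt,\qquad \gamma(s)=\int_0^1\frac{1-t}{\ell(ts)}\,dt .$$

Then $\gamma$ is nonincreasing and $\Omega(s)=s^2\gamma(s)$ for $s\ge0$. Since $q$ is concave,

$$s\gamma(s)\ge \frac{q(s)}2\ge\frac{s}{2\ell(s)},\qquad \gamma(s)\le\frac1{2\ell(0)}. \tag{2}$$

The next lemma collects known tools (Tyurin, 2024; Vankov et al., 2025).

**Lemma 3.2.** *Let $h$ be $\ell$-smooth.*

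*(a) $|q(\|\nabla h(u)\|)-q(\|\nabla h(w)\|)|\le\|u-w\|$.*

*(b) If $L\ge\ell(\|\nabla h(w)\|+s)$ and $\|u-w\|\le s/L$, then $\nabla h$ is $L$-Lipschitz on $[w,u]$.*

*(c) If $h(0)=0$ and $\nabla h(0)=0$, then the convex conjugate satisfies $h^*(g)\ge\gamma(\|g\|)\|g\|^2$.*

Write $L_0=\ell(0)$. Fix $s_0>0$ with $\ell(s_0)\le2L_0$, with equality when possible, and put $r_0=s_0/L_0$. This is the distance over which curvature near a minimizer stays of order $L_0$.

## 4 Convergence of TD Without a Gradient Envelope

*The Appendix contains all proofs.*

**Assumption 4.1** (Force dominance). *Each $H(\theta,\cdot)$ is $F_w$-strongly convex, each $G(\cdot,w)$ is $F_\theta$-Lipschitz with $F_\theta<F_w$, and $G(\theta^\star,\theta^\star)=0$.*

**Assumption 4.2** (Profile at the fixed point, P). *$H(\theta^\star,\cdot)$ is $\ell$-smooth.*

These two assumptions hold throughout. The next is used only where stated.

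**Assumption 4.3** (Uniform profile, U). *$H(\theta,\cdot)$ is $\ell$-smooth whenever $\|\theta-\theta^\star\|\le R$.*

**Remark 1.** GLC assumes one profile along a run with $\theta_t\to\theta^\star$. This implies (P), because $G(\theta_t,\cdot)\to G(\theta^\star,\cdot)$ uniformly and local Lipschitz bounds pass to the limit. The weaker assumption is useful. In the Poisson and Skellam examples of GLC, the stated uniform profile has $\ell(0)$ exponential in $R$, whereas the profile at $\theta^\star$ does not depend on $R$.

Write $\mu=F_w$, and call $\sigma=F_w-F_\theta$ the *force gap*. Note that $\mu(1-\eta^2)\ge\sigma$. In this section and its proofs, translate so that $\theta^\star=0$, and set

$$f(w)=H(0,w)-H(0,0),\qquad \phi(w)=f(w)-\tfrac\mu2\|w\|^2 .$$

The function $\phi$ is convex, $\phi\ge\phi(0)=0$, and $\phi^*\ge0$.

### 4.1 The Conjugate Stepsize

We split a TD direction into a convex part and a target part. Their two contributions recombine into $f^*$, so no smoothness is needed at the current target.

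**Lemma 4.4** (Force splitting). *For any $\theta,y,z$, let $g=G(\theta,y)+\mu(z-y)$, $u=\nabla\phi(y)$, and $b=g-u$. Then*

$$\langle b,z\rangle\ge\frac{\|b\|^2}{2\mu}+\frac\mu2\big(\|z\|^2-\eta^2\|\theta\|^2\big),\qquad \phi^*(u)+\frac{\|b\|^2}{2\mu}\ge\gamma(\|g\|)\|g\|^2 .$$

**Theorem 4.5** (Envelope-free contraction). *Run Algorithm 1 with any $K\ge1$ and $\gamma_{t,k}=\gamma(\|G(\theta_t,w_{t,k})\|)$. Then*

$$\|\theta_{t+1}-\theta^\star\|^2\le\big[\eta^2+(1-\eta^2)(1-1/\mathcal B_t)^K\big]\|\theta_t-\theta^\star\|^2,$$

*where*

$$\mathcal B_t=\min\left\{\frac{2\ell(M)}\mu,\ \inf_{S>0}\max\left(\frac{2\ell(S)}\mu,\ \frac{4(1-\eta^2)\|\theta_t-\theta^\star\|^2}{q(S)^2}\right)\right\}.$$

The first entry shows that the factor is never worse than (1). Taking $S=s_0$ shows that $K$ of order $L_0/\mu+(1-\eta^2)(R/r_0)^2$ gives a fixed inner contraction for every profile. The corresponding requirement in GLC is $K\gtrsim\ell(3M/2)/\mu$.

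**Remark 2.** The safety cap of GLC averages $1/\ell$ above the current gradient norm in order to certify descent. Our step averages it below that norm and certifies progress in distance. By (2), the displacement stays bounded away from zero as the gradient grows.

### 4.2 The Accelerated Stage

The next method uses the momentum variable $z$ as the target parameter. One stage halves a distance bound.

> **Algorithm 2: Accelerated TD stage.** Input: $z$ and $r\ge\|z-\theta^\star\|$.
>
> Put $L(s)=\ell(2s+3\mu r)$, $x=z$, $A=0$, and $a=1/(4\mu)$. While $A<4/\sigma$:
> 1. Set $\tau=a/(A+a)$, $\ y=(1-\tau)x+\tau z$, and $g=G(z,y)+\mu(z-y)$.
> 2. Set $\alpha=\min\{a,\ \max[\gamma(\|g\|),\,1/(4\tau L(\|g\|))]\}$ and $z^+=z-\alpha g$.
> 3. Set $v=z$ if $\alpha\le\gamma(\|g\|)$, and $v=z^+$ otherwise.
> 4. Update $x\leftarrow(Ax+\alpha v)/(A+\alpha)$, $\ A\leftarrow A+\alpha$, and $z\leftarrow z^+$.
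> 5. If $\alpha=a$, set $a\leftarrow\min\{2a,1/(4\mu)\}$. Otherwise set $a\leftarrow a/2$.
>
> Return the $\alpha$-weighted average of the queried targets.

**Proposition 1** (Potential decrease). *Each iteration changes $V=A\phi(x)+\frac12\|z\|^2$ to a value*

$$V^+\le V-\tfrac{\sigma\alpha}2\|z\|^2-\tfrac14\alpha^2\|g\|^2. \tag{3}$$

*Consequently $\sum\alpha^2\|g\|^2\le2r^2$, and the output is within $r/2$ of $\theta^\star$.*

**Proposition 2** (Stage length). *Let $0<s\le S$, $0<\delta\le q(S)/2$, and $m(t)=\max_{t\le t'\le S}L(t')/t'$. The number of queries in Algorithm 2 is at most*

$$\frac{17\mu}\sigma+\frac{4r^2}{\delta^2}+\frac{72s}{\sigma\delta}+24\,\delta\int_s^Sm(t)\frac{dt}t. \tag{4}$$

The algorithm does not use $s,S,\delta$, so we may optimize over them.

### 4.3 Exploiting a Uniform Profile

The term $3\mu r$ in $L(s)$ appears because $\nabla f(y)$ can be large even when the observed direction is small. Under (U), we can use smoothness at the current target instead, provided that $y$ stays close to $z$.

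> **Algorithm 3: Stage with momentum resets.** Input: $z$ and a threshold $S>0$.
>
> Put $L=\ell(3S)$ and $n=\lceil\min\{L/\mu,\sqrt{L/\sigma}\}\rceil$. An epoch sets $x=z$, $A=0$, $k=1$, and repeats the following $n$ times:
> 1. Set $a=k/(8L)$ and compute $\tau,y,g$ as in Algorithm 2.
> 2. If $\|g\|\le S$ and $\mu\|z-y\|\le S$, take a *fast step*. Set $\alpha=a$, $v=z-ag$, $y'=(1-\tau)x+\tau v$, $g'=G(z,y')+\mu(z-y')$, and $z^+=z-ag'$. Increase $k$ by one.
> 3. Otherwise take a *slow step*. Set $\alpha=\min\{a,\gamma(\|g\|)\}$, $v=z$, and $z^+=z-\alpha g$.
> 4. Update $x,A,z$ as in Algorithm 2.
>
> Run epochs until the sum of all weights $\alpha$ reaches $4/\sigma$. Return the $\alpha$-weighted average of the targets.

**Proposition 3.** *Under (U), if $\|z-\theta^\star\|\le r\le R$, Algorithm 3 returns a point within $r/2$ of $\theta^\star$ after $O\big(\mu/\sigma+\sqrt{L/\sigma}+(rL/S)^2\big)$ queries.*

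## 5 The Complexity of TD Under $\ell$-Smoothness

**Setup.** Let $N_{\rm P}$ be the least number of queries with which a method can guarantee $\|\hat\theta-\theta^\star\|\le\varepsilon$, in every dimension, under Assumption 4.1 and (P). Define $N_{\rm U}\le N_{\rm P}$ likewise under (U). Put

$$\mathcal T=\left(\frac\mu\sigma+\sqrt{\frac{L_0}\sigma}\right)\ln\frac R\varepsilon,\qquad \mathcal I_c=\int_\varepsilon^R\min\left\{\frac{L_0}\sigma,\sqrt{\frac{\ell(c\mu r)}\sigma}\right\}\frac{dr}r .$$

The term $\mathcal T$ is the baseline cost without curvature growth.

**Theorem 5.1** (Optimal gradient complexity). *Let $\eta\in[1/2,1)$, $L_0\ge2\mu$, and $0<\varepsilon\le R/4$.*

*(a) For $\ell(s)=L_0+L_1s^p$ with $L_1,p>0$, up to factors depending only on $p$,*

$$N_{\rm P}\asymp\mathcal T+\begin{cases}(L_1R^p\sigma^{p-1})^{2/(4-p)}+\sqrt{L_1(\mu R)^p/\sigma},&0<p<1,\\ L_1R,&p=1,\\ (R/r_0)^2,&1<p\le2,\\ (R/r_0)^2+\mathcal I_1,&p>2.\end{cases}$$

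*(b) For the same profiles, $N_{\rm U}\asymp\mathcal T+L_1R$ if $p=1$, and $N_{\rm U}\asymp\mathcal T+(R/r_0)^2$ if $p>1$.*

*(c) For every profile, with universal constants and $1/\infty=0$,*

$$\mathcal T+\frac{R^2}{q(\infty)^2}+\mathcal I_{1/24}\ \lesssim\ N_{\rm P}\ \lesssim\ \mathcal T+\frac{R^2}{r_0^2}+\mathcal I_{12},$$

$$\mathcal T+\frac{R^2}{q(\infty)^2}\ \lesssim\ N_{\rm U}\ \lesssim\ \mathcal T+\frac{R^2}{r_0^2}.$$

*The upper bounds are attained by restarting Algorithm 2 or 3 with $r=R,R/2,\dots$. They require neither $\eta\ge1/2$ nor $L_0\ge2\mu$.*

### 5.1 Regime I: Sublinear Growth, $0<p<1$

The first additive term sees the two forces only through their gap. The second, $X=\sqrt{L_1(\mu R)^p/\sigma}$, evaluates curvature at the scale $\mu R$ but divides by $\sigma$.

**Insight.** At constant relative accuracy and with $L_0\asymp\mu$, this interaction dominates every other term when $\mu/\sigma\ll X\ll(\mu/\sigma)^2$.

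### 5.2 Regime II: Affine Growth, $p=1$

Here $N_{\rm P}\asymp N_{\rm U}\asymp\mathcal T+L_1R$.

**Insight.** In (1), growth can multiply the running time by $e^{L_1R}$. Its true cost is an additive $L_1R$, with no factor $1/(1-\eta)$.

### 5.3 Regime III: Superlinear Growth, $1<p\le2$

Here $N_{\rm P}\asymp N_{\rm U}\asymp\mathcal T+(R/r_0)^2$.

**Insight.** The cost is quadratic in $R$ however large $M$ is. Smoothness away from the fixed-point target brings no gain in order.

### 5.4 Regime IV: Superquadratic Growth, $p>2$

Fix $\mu,L_0,L_1$, and take $R=r_0\sqrt{\mu/\sigma}$ and $\varepsilon=R/4$. For all sufficiently small $\sigma$,

$$N_{\rm P}\asymp L_0/\sigma,\qquad N_{\rm U}\asymp\mu/\sigma .$$

**Insight.** The two assumptions differ by the full condition number $L_0/\mu$. Under (P), Theorem 4.5 with $K=1$ already costs $O(L_0/\sigma)$ in this example, so no method can accelerate it.

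### 5.5 Regime V: Exponential Growth, $\ell(s)=L_0+L_1s^2e^s$

Since $\ell(s)\ge L_0(s/s_0)^2$ for $s\ge s_0$, we have $q(\infty)\le2r_0$. Thus $N_{\rm U}\asymp\mathcal T+(R/r_0)^2$, and the bounds on $N_{\rm P}$ differ in order only through the constant inside $\mathcal I_c$.

**Insight.** Exponential curvature growth has polynomial cost in $R$.

## 6 Related Work

**Target networks and force dominance.** The model is due to Asadi et al. (2023), and GLC is the closest earlier result. Van der Werf et al. (2026) give a contraction framework for stochastic bootstrapped operators. The same structure appears in performative prediction (Perdomo et al., 2020). We borrow from Drusvyatskiy and Xiao (2023) the idea of comparing all gradients with those of the equilibrium objective. Their accelerated guarantee assumes $L$-smoothness and $\eta\lesssim(\mu/L)^{1/4}$. The two-term shape of $\mathcal T$ is familiar from variational inequalities with a separately accessible smooth potential (Chen et al., 2017).

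**Static minimization under generalized smoothness.** Following Zhang et al. (2020) and Li et al. (2023), Tyurin (2026) obtained accelerated rates governed by $\ell(0)$, with an additive transient. For superquadratic profiles, that result still uses a gradient envelope. For affine profiles, Rudomanov et al. (2026a) proved that the transient costs $\Omega(L_1R)$ and matched this up to a logarithm. We adapt two of their ideas: using an inequality like Lemma 3.2(c) to control large-gradient steps, and building hard instances by conjugation on a weighted simplex. These works have no moving target, and hence no interaction term.

**Adaptive acceleration.** Damping momentum while doubling or halving a guess is due to Carmon et al. (2022). Tyurin et al. (2026) use this device for affine profiles. The fast step of Algorithm 3 is an accelerated extragradient step in the style of Monteiro and Svaiter (2013).

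**Monotone operators.** The map $\theta\mapsto G(\theta,\theta)$ is $\sigma$-strongly monotone. Extragradient results under generalized Lipschitz conditions give unaccelerated linear rates (Choudhury and Loizou, 2025; Greenberg and Loizou, 2026). For general monotone operators with affine profiles, the transient is $(L_1R)^{6/5}$ up to logarithms (Rudomanov et al., 2026b). That work also takes long normalized steps in steep regions, as Theorem 4.5 does.

## 7 Conclusion

The gradient envelope is not an intrinsic cost of TD under force dominance. A different stepsize removes it from the standard recursion, and an accelerated target update attains the optimal complexity for every power profile. What remains is a smooth baseline, an additive cost of growth, and, outside $1\le p\le2$, an interaction with bootstrapping.

**Limitations and Future Work**

We use exact gradients, strong convexity, and a known profile. Our stepsizes are not constant. The accelerated methods also use the force constants and move the target at every step. The lower bounds concern deterministic methods in high dimension, and their instances are $C^{1,1}$ but need not be $C^2$. We do not determine $N_{\rm U}$ for $0<p<1$.

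## A Appendix

### A.1 Proofs of the Lemmas, Propositions, and Upper Bounds

**Proof of Lemma 3.2.** Along a unit-speed segment, $n=\|\nabla h\|$ is Lipschitz and $|n'|\le\ell(n)$ almost everywhere. Hence $|(q\circ n)'|\le1$, which proves (a).

For (b), put $a=\|\nabla h(w)\|$. Since $q(a+s)-q(a)\ge s/L$, part (a) bounds the gradient norm by $a+s$ on the segment.

For (c), let $s=\|g\|>0$ and $w=q(s)g/s$. By (a), $h(w)\le\int_0^{q(s)}q^{-1}=sq(s)-\Omega(s)$. Thus $\langle g,w\rangle-h(w)\ge\Omega(s)$. The case $g=0$ follows from $h(0)=0$. ∎

**Proof of Lemma 4.4.** We have $b-\mu z=G(\theta,y)-G(0,y)$, so $\|b-\mu z\|^2\le\mu^2\eta^2\|\theta\|^2$. Expanding the square gives the first inequality. For every $w$,

$$\langle g,w\rangle-f(w)=\big[\langle u,w\rangle-\phi(w)\big]+\big[\langle b,w\rangle-\tfrac\mu2\|w\|^2\big]\le\phi^*(u)+\frac{\|b\|^2}{2\mu}.$$

Take the supremum over $w$ and apply Lemma 3.2(c). ∎

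**Proof of Theorem 4.5.** Fix $t$ and put $d_k=\|w_{t,k}\|^2-\eta^2\|\theta_t\|^2$. Apply Lemma 4.4 with $\theta=\theta_t$ and $y=z=w_{t,k}$. Since $\langle u,y\rangle=\phi(y)+\phi^*(u)\ge\phi^*(u)$, we get $\langle g,w_{t,k}\rangle\ge\gamma_{t,k}\|g\|^2+\mu d_k/2$. Therefore

$$d_{k+1}\le(1-\mu\gamma_{t,k})d_k-\gamma_{t,k}^2\|g\|^2 .$$

Strong convexity forces $L_0\ge\mu$, so $\mu\gamma_{t,k}\le1/2$. Hence $d_k\le d_0=(1-\eta^2)\|\theta_t\|^2$, and $d_k\le0$ implies $d_{k+1}\le0$. All iterates thus stay in the ball of radius $R$, and $\|g\|\le M$.

Suppose $d_k>0$ and fix $S>0$. By (2):

- if $\|g\|\le S$, then $\mu\gamma_{t,k}\ge\mu/(2\ell(S))$;
- if $\|g\|>S$, then $\gamma_{t,k}^2\|g\|^2\ge q(S)^2/4\ge d_k\,q(S)^2/(4d_0)$.

For $S=M$, only the first case occurs. So $d_{k+1}\le(1-1/\mathcal B_t)d_k$ whenever $d_k>0$. This yields $d_K\le(1-1/\mathcal B_t)^Kd_0$, which is the claim. ∎

**Proof of Proposition 1.** Assume inductively that $\|x\|,\|z\|\le r$. Take $u,b$ from Lemma 4.4 with $\theta=z$, so that

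$$\langle b,z\rangle\ge\frac{\|b\|^2}{2\mu}+\frac\sigma2\|z\|^2. \tag{5}$$

Let $y'=(1-\tau)x+\tau v$ and $D=\phi(y')-\phi(y)-\langle u,y'-y\rangle$. The new point $x^+$ satisfies

$$(A+\alpha)x^+=\tfrac\alpha\tau y'+A\big(1-\tfrac\alpha a\big)x .$$

The coefficients on the right are nonnegative and sum to $A+\alpha$. Also, $\phi(y')=\langle u,y'\rangle-\phi^*(u)+D$ and $\phi(x)\ge\langle u,x\rangle-\phi^*(u)$. By convexity,

$$(A+\alpha)\phi(x^+)-A\phi(x)\le\tfrac\alpha\tau\big[\phi(y')-(1-\tau)\phi(x)\big]\le\alpha\big[\langle u,v\rangle-\phi^*(u)\big]+\tfrac\alpha\tau D .$$

Adding the change in $\frac12\|z\|^2$ gives

$$V^+-V\le\alpha\langle u,v-z\rangle-\alpha\big[\phi^*(u)+\langle b,z\rangle\big]+\tfrac\alpha\tau D+\tfrac{\alpha^2}2\|g\|^2. \tag{6}$$

*Case 1: $\alpha\le\gamma(\|g\|)$.* Here $v=z$ and $D=0$. By Lemma 4.4, the bracket in (6) is at least $\alpha\|g\|^2+\frac\sigma2\|z\|^2$. This proves (3), without using the bound on $\|x\|$.

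*Case 2: $\alpha>\gamma(\|g\|)$.* Here $v=z-\alpha g$, and $\alpha\tau L\le1/4$ with $L=L(\|g\|)$. We have

$$\|\nabla f(y)\|\le\|g\|+\mu\|z-y\|+F_\theta\|z\|\le\|g\|+3\mu r,\qquad \|y'-y\|=\tau\alpha\|g\|\le\|g\|/L .$$

Lemma 3.2(b) with $s=\|g\|$ gives $D\le\frac L2\tau^2\alpha^2\|g\|^2$, so $\frac\alpha\tau D\le\frac18\alpha^2\|g\|^2$. Since $\alpha\mu\le1/4$, Young's inequality gives

$$\alpha^2\langle b,g\rangle\le\frac{\alpha\|b\|^2}{2\mu}+\frac18\alpha^2\|g\|^2. \tag{7}$$

Substitute $\alpha\langle u,v-z\rangle=-\alpha^2\|g\|^2+\alpha^2\langle b,g\rangle$ into (6), and use (5), (7), and $\phi^*\ge0$. The coefficient of $\alpha^2\|g\|^2$ is $-1+\frac18+\frac18+\frac12=-\frac14$. This proves (3).

Initially $V\le r^2/2$, so $\|z^+\|\le r$ and hence $\|x^+\|\le r$. This closes the induction. Summing (3) gives $\sum\alpha^2\|g\|^2\le2r^2$ and $\sum\alpha\|z\|^2\le r^2/\sigma$. Since $\sum\alpha\ge4/\sigma$ at termination, Jensen's inequality bounds the norm of the output by $r/2$. ∎

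**Proof of Proposition 2.** Say that an iteration has *level* $j\ge0$ if $a=a_j:=2^{-j}/(4\mu)$, and put $t_j=\delta/a_j$. Call it *full* if $\alpha=a$, and a *cut* otherwise. A cut is *short* if $\alpha\|g\|<\delta$.

*Step 1: reduction to short cuts.* There are at most $1+16\mu/\sigma\le17\mu/\sigma$ full steps at level $0$. Every other full step lowers the level, so it can be paired with an earlier cut. By Proposition 1, at most $2r^2/\delta^2$ cuts are not short.

*Step 2: cuts at one level.* Between two cuts at level $j$ there is a full step at level $j+1$. At the $k$-th cut at level $j$, therefore,

$$(k-1)a_j/2\le A<4/\sigma. \tag{8}$$

So level $j$ has at most $1+8/(\sigma a_j)\le9t_j/(\sigma\delta)$ cuts. The levels with $t_j\le2s$ have at most $36s/(\sigma\delta)$ cuts in total.

*Step 3: the remaining levels.* A short cut at level $j$ satisfies

$$\max\Big\{\gamma(\|g\|),\frac1{4\tau L(\|g\|)}\Big\}=\alpha<\frac\delta{\max\{t_j,\|g\|\}} .$$

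By (2) and $\delta\le q(S)/2$, this forces $\|g\|<S$. Then $\gamma(\|g\|)\ge\gamma(S)\ge\delta/S$, which forces $t_j<S$. Hence $1+A/a_j=1/\tau<4\delta m(t_j)$. By (8), level $j$ has at most $8\delta m(t_j)$ short cuts. Since $m$ is nonincreasing,

$$\sum_{2s<t_j<S}m(t_j)\le\frac1{\ln2}\int_s^Sm(t)\frac{dt}t .$$

Doubling the number of cuts and adding the full steps at level $0$ gives (4). ∎

**Proof of Proposition 3.**

*Step 1: the potential.* Resets do not increase $V$, because $\phi\ge0$. Slow steps satisfy (3) by Case 1 above.

Consider a fast step. Inductively $\|z\|\le r\le R$, so $H(z,\cdot)$ is $\ell$-smooth. Since $k\le n\le2L/\mu$, we have $a\mu\le1/4$. Since $A+a\ge k(k+1)/(16L)$, we have $\tau aL\le1/4$. Also $\|G(z,y)\|\le2S$ and $\|y'-y\|=\tau a\|g\|\le S/L$. Lemma 3.2(b) gives

$$\|g'-g\|\le(L+\mu)\tau a\|g\|\le\|g\|/2 .$$

Let $u=\nabla\phi(y')$ and $b=g'-u$, so that (5) and (7) hold. Here $x^+=y'$, and convexity gives $(A+a)\phi(y')-A\phi(x)\le a\langle u,v\rangle$. Therefore

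$$V^+-V\le-a\langle b,z\rangle+a^2\langle b,g\rangle+\tfrac{a^2}2\big(\|g'-g\|^2-\|g\|^2\big).$$

This implies (3). The accuracy claim and $\sum\alpha^2\|g\|^2\le2r^2$ follow as before.

*Step 2: counting epochs.* Put $\delta=S/(8L)$. Call an epoch *quiet* if its sum of $\alpha^2\|g\|^2$ is at most $n\delta^2/2$. The other epochs contain at most $4r^2/\delta^2$ steps in total.

In a quiet epoch, Cauchy–Schwarz gives $\sum\alpha\|g\|\le n\delta$. All points $z,v$, and hence their convex combinations $x,y$, lie within $\frac32n\delta$ of the start of the epoch. Thus $\mu\|z-y\|\le3\mu n\delta<S$.

Every slow step in a quiet epoch therefore has $\|g\|>S$, and so $\alpha\|g\|\ge\delta$ by (2). At least $n/2$ steps are then fast, and their total weight is at least $n^2/(64L)$. Hence quiet epochs contain at most

$$n+\frac{256L}{\sigma n}=O\big(\mu/\sigma+\sqrt{L/\sigma}\big)$$

steps. Each step uses at most two queries. ∎

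**Proof of the upper bounds in Theorem 5.1.** Run $\lceil\log_2(R/\varepsilon)\rceil\ge2$ stages. Positive powers of $r$ sum geometrically over the stages. Write $\rho=r/r_0$ and $P=\ell(3\mu r)$.

*Every profile.* Proposition 3 with $S=s_0/3$ gives the bound on $N_{\rm U}$.

For $N_{\rm P}$, use (4) with $S=s_0/4$, $\delta=S/(2\ell(S))$, and $s=\min\{S,\delta\sqrt{\sigma L(S)}\}$. We have $m(t)\le L(S)/t$ and $L(S)\le2\ell(6\mu r)$, and the integral vanishes if $s=S$. So a stage costs

$$O\Big(\mu/\sigma+\rho^2+\min\big\{L_0/\sigma,\sqrt{\ell(6\mu r)/\sigma}\big\}\Big).$$

The last term is at most the minimum appearing in $\mathcal I_{12}$ at every point of $[r/2,r]$. These intervals lie in $[\varepsilon,R]$, except possibly for the final stage, whose bound is at most that of the preceding stage. This proves the upper bounds in (c), and in (a) for $p>2$.

*The case $1<p\le2$.* For any $p\ge1$, the inequality $\mu\le L_0$ gives

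$$\sqrt{L_1(\mu r)^p/\sigma}=\sqrt{(L_0/\sigma)(\mu\rho/L_0)^p}\le\sqrt{(\mu/\sigma)\rho^p}\le\mu/\sigma+\rho^p. \tag{9}$$

Combine this with the preceding stage bound and $\rho^p\le1+\rho^2$.

*The case $p=1$.* Here $r_0=1/L_1$, $q(t)=r_0\ln(1+t/s_0)$, and $m(t)=P/t+2L_1$. Take

$$S=s_0e^{\sqrt\rho},\qquad \delta=r_0\sqrt\rho/2,\qquad s=\min\{S,\delta\sqrt{\sigma P}\}.$$

Then $r^2/\delta^2=4\rho$ and $s/(\sigma\delta)\le\sqrt{P/\sigma}$. If $s<S$, using $\ln t\le t$,

$$\delta\int_s^Sm(t)\frac{dt}t\le\sqrt{P/\sigma}+\rho+\sqrt\rho\,\ln\frac{s_0}s\le3\sqrt{P/\sigma}+\rho .$$

By (9), a stage costs $O(\mu/\sigma+\sqrt{L_0/\sigma}+L_1r)$.

*The case $p<1$.* Take

$$n=\sqrt{P/\sigma}+(L_1r^p\sigma^{p-1})^{2/(4-p)},\qquad \delta=r/\sqrt n,\qquad s=\sigma r\sqrt n .$$

Any sufficiently large $S$ is admissible, since $q(\infty)=\infty$. We have $r^2/\delta^2=s/(\sigma\delta)=n$ and $m(t)\le(P+2L_1t^p)/t$. The integral term is therefore $O_p\big((P+L_1s^p)/(\sigma n)\big)=O_p(n)$. Summing over stages finishes the proof. ∎

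### A.2 Proofs of the Lower Bounds

Now $\theta_0=0$, and we denote the fixed point by $x^\star$. The first lemma is the standard resisting-oracle argument (Nemirovski and Yudin, 1983; Carmon et al., 2020).

**Lemma A.1** (Chains). *Let $H=h(\theta,w)+\frac\mu2\|w\|^2-\beta\langle\theta,w\rangle$, with $0\le\beta\le F_\theta$, be an instance on $\mathbb R^n$. Let $\{0\}=E_0\subset\dots\subset E_N$ be coordinate subspaces such that $\nabla_wh(\theta,w)\in E_{k+1}$ whenever $\theta,w\in E_k$ and $k<N$. Then every method with $N$ queries has error at least $\operatorname{dist}(x^\star,E_N)$ on some instance of the same class.*

*Proof.* For $U\in\mathbb R^{(n+2N+1)\times n}$ with orthonormal columns, replace $h$ by $h(U^\top\theta,U^\top w)$. The result is the direct sum of $H$ and a quadratic with curvature $\mu$. It satisfies the same assumptions and has fixed point $Ux^\star$.

When the $k$-th query is announced, choose the columns for the new coordinates of $E_k$ orthogonal to all earlier columns and all vectors queried so far. At the end, choose the remaining columns orthogonal to all of these and to the output. Then $U^\top$ maps the $k$-th query into $E_{k-1}$, so each answer depends only on columns already chosen. It also maps the output into $E_N$. ∎

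**Lemma A.2** (Conjugate smoothing). *Let $Q$ be compact and convex. Let $\Psi\in C^2$ satisfy $\nabla^2\Psi(u)\succeq I/\Lambda(u)$, with $\Lambda$ positive and continuous. Then $\Phi(x)=\max_{u\in Q}\{\langle u,x^\star-x\rangle-\Psi(u)\}$ is convex. Its maximizer $u(x)$ satisfies $\nabla\Phi(x)=-u(x)$ and $\operatorname{lip}\nabla\Phi(x)\le\Lambda(u(x))$.*

*Proof.* The gradient formula is Danskin's theorem. The optimality conditions for $u=u(x)$ and $u'=u(x')$ give

$$\langle\nabla\Psi(u)-\nabla\Psi(u'),u-u'\rangle\le\|x-x'\|\,\|u-u'\|.$$

Hence $\|u-u'\|\le\|x-x'\|\max_{[u,u']}\Lambda$. This gives continuity of $u(\cdot)$, and then the local bound. ∎

Our nonlinear instances have the form

$$H(\theta,w)=\Phi(w)+\tfrac\mu2\|w\|^2-(\mu-\nu)\langle\theta,w\rangle,\qquad \nu\in\{\sigma,\mu\},$$

with $\Phi$ convex and $\nabla\Phi(x^\star)=-\nu x^\star$. They satisfy Assumption 4.1. Put $\Gamma(x)=\|G(x^\star,x)\|$. Since $G(x^\star,x)=\nabla\Phi(x)-\nabla\Phi(x^\star)+\mu(x-x^\star)$, monotonicity gives

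$$\Gamma(x)\ge\max\big\{\|\nabla\Phi(x)-\nabla\Phi(x^\star)\|,\ \mu\|x-x^\star\|\big\}. \tag{10}$$

Because $L_0\ge2\mu$, assumption (P) holds as soon as

$$\operatorname{lip}\nabla\Phi(x)\le\ell(\Gamma(x))/2\quad\text{for all }x. \tag{11}$$

If $\nu=\mu$, then $H$ does not depend on $\theta$, and (U) holds as well.

**Lemma A.3** (Baseline). *$N_{\rm U}\gtrsim\mathcal T$.*

*Proof.* We first use a shift instance (cf. Park and Ryu, 2022). On $\mathbb R^{2N}$, take $\beta=0$ and $h=-\mu\langle\eta Z\theta+ce_1,w\rangle$, where $Z$ is the forward shift. Then $x_i^\star=c\eta^{i-1}$, and we choose $c$ so that $\|x^\star\|=R$. Lemma A.1 gives error at least $\eta^NR/\sqrt2$. Since $\ln(1/\eta)\le2\sigma/\mu$, we obtain $N_{\rm U}\gtrsim(\mu/\sigma)\ln(R/\varepsilon)$.

Next we use a classical bound (Nemirovski and Yudin, 1983; Nesterov, 2018, §2.1.4). For $L\ge2\sigma$ and $\varepsilon\le R/4$, locating the minimizer of an $L$-smooth, $\sigma$-strongly convex $\psi$ to distance $\varepsilon$ takes $\gtrsim\sqrt{L/\sigma}\ln(R/\varepsilon)$ deterministic first-order queries in high dimension. Apply it to $H=\psi(w)+\frac{F_\theta}2\|w-\theta\|^2$, with $L=L_0-F_\theta\ge L_0/2\ge2\sigma$. ∎

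Since $\mathcal T\ge1$, we may assume below that each term being bounded exceeds a large constant.

**Lemma A.4** (Steep chains). *Let $n\ge2$, $c=R/\sqrt n$, $\lambda>0$, $\nu\in\{\sigma,\mu\}$, and $g\ge8n\nu c$. Put $g_i=g(1+\lambda)^{n-i}$ and*

$$\omega=\max\{q(t)-q(t/4):\ g/(4n)\le t\le g_1\}.$$

*If $144\,q(g_1)\le c$ and $144\,\omega<\lambda c$, then $N_{\rm P}>\lfloor n/2\rfloor$. If $\nu=\mu$, the same holds for $N_{\rm U}$.*

*Proof.* *Step 1: construction.* Let $C$ be the cyclic shift, $(Cu)_{i+1}=u_i$, and put

$$W=\tfrac14\big(I-\tfrac12C\big)^{-1}+\tfrac1{2n}\mathbf 1\mathbf 1^\top .$$

This matrix is circulant and doubly stochastic. Its eigenvalues, and hence its singular values, have modulus at least $1/6$. For $u\ge0$, with cyclic indices,

$$(Wu)_{i+1}\ge(Wu)_i/2,\qquad (Wu)_i\ge\|u\|_1/(2n). \tag{12}$$

Set $x^\star=c\mathbf 1$, $u^\star=\nu x^\star$, and $t=W(u-u^\star)$. Define $\Phi$ by Lemma A.2 with

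$$Q=\Big\{u\ge0:\sum_iu_i/g_i\le1\Big\},\qquad \Psi(u)=72\sum_i\Omega(t_i).$$

The point $u^\star\in Q$ minimizes $\Psi$, so $\nabla\Phi(x^\star)=-\nu x^\star$. Since $\Omega''(t_i)=1/\ell(|t_i|)$ and $|t_i|\le\|u-u^\star\|$, we have $\nabla^2\Psi(u)\succeq2I/\ell(\|u-u^\star\|)$. Together with (10), this proves (11).

*Step 2: the chain.* Let $x$ be supported on its first $k<n$ coordinates, and let $u=u(x)$. For $j>k$, the partial derivative of the maximized objective is $b_j=c-\partial_j\Psi(u)$. Since $|t_i|\le g_1$, we have $b_j\ge c-72q(g_1)\ge c/2$. So the constraint $\sum u_i/g_i\le1$ is active, and $\|u\|_1\ge g$.

By (12), $(Wu)_i\ge g/(2n)\ge4\nu c$. Hence $t_i\ge g/(4n)$ and $t_{i+1}\ge t_i/4$. Because $W$ is circulant,

$$\partial_{j+1}\Psi=72\sum_iW_{ij}\,q(t_{i+1})\ge\partial_j\Psi-72\omega .$$

Thus $b_{j+1}<(1+\lambda)b_j$, and $g_jb_j$ strictly decreases for $j>k$. At the optimum, only coordinates maximizing $g_j$ times the partial derivative can be positive. So $u_j=0$ for $j>k+1$. Lemma A.1 with $N=\lfloor n/2\rfloor$ gives error at least $R/\sqrt2>\varepsilon$. ∎

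The next construction produces the interaction term. By (10), the profile permits curvature of order $\ell(\mu\|x-x^\star\|)$ away from $x^\star$. We exploit this allowance at many scales at once.

**Lemma A.5** (Interaction). *Let $r_j=4^{1-j}R/2$ for $1\le j\le J$, with $r_J\ge2\varepsilon$. Let $n_1\ge\dots\ge n_J\ge2$ be even integers satisfying*

$$512\,\sigma n_j^2\le\ell(\mu r_j/12),\qquad 256\,q\big(2\sigma r_j\sqrt{n_j}\big)\le r_j/\sqrt{n_j}. \tag{13}$$

*Then $N_{\rm P}>\frac12\sum_jn_j$.*

*Proof.* *Step 1: one block.* Work on $\mathbb R^{n_j}$ and drop the index $j$. Put

$$c=r/\sqrt n,\qquad x^\star=c\mathbf 1,\qquad \Delta=\sigma r^2,\qquad g=2\sigma cn,\qquad \Lambda=128\sigma n^2 .$$

Then $gc=2\Delta$, $g^2=4\sigma n\Delta$, and $ng^2/\Lambda=\Delta/32$. Let $\zeta$ equal $2\sigma c$ on the last $n/2$ coordinates and zero elsewhere. Thus $\|\zeta\|=\sqrt2\sigma r$ and $\langle\zeta,x^\star\rangle=\Delta$.

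The point $u^\star=\sigma x^\star+\zeta$ lies in $Q=\{u\ge0:\|u\|_1=g\}$. Define

$$\psi(x)=\max_{u\in Q}\Big\{\langle u,x^\star-x\rangle-\frac{2g}\Lambda\sum_iiu_i-\frac{\|u\|^2}{2\Lambda}\Big\}-\frac\Delta2,$$

$$\chi(x)=\max_{u\in Q}\Big\{\langle u,x^\star-x\rangle-4\sum_i\Omega(u_i-u_i^\star)-\frac{\|u-u^\star\|^2}{2\Lambda}\Big\}+\langle\zeta,x-x^\star\rangle .$$

Both functions are convex with $\Lambda$-Lipschitz gradients, and $\|\nabla\psi\|\le g$, $\|\nabla\chi\|\le2g$. Also $\chi(x^\star)=0$, $\nabla\chi(x^\star)=-\sigma x^\star$, and $\psi(0)\le2\Delta$.

On $Q$, the penalty in $\psi$ lies in $[0,3ng^2/\Lambda]$, and the penalty in $\chi$ lies in $[0,8gq(g)+g^2/\Lambda]$. By (13), both are at most $\Delta/8$. Therefore

$$\big|\psi(x)-\chi(x)+\Delta/2+\langle\zeta,x-x^\star\rangle\big|\le\Delta/8. \tag{14}$$

Suppose $x_i=0$ for $i>k$. The partial derivatives $c-(2gi+u_i)/\Lambda$ of the objective defining $\psi$ strictly decrease for $i>k$, since $0\le u_i\le g$. So $\nabla\psi(x)$ is supported on the first $k+1$ coordinates.

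*Step 2: gluing the blocks.* From now on, $x$ and $x^\star$ are concatenations of $J$ blocks. Note that $\|x^\star\|\le R$ and $\|x^\star_{>j}\|\le r_j$. Let $\kappa(t)=\int_0^t\min\{4s_+,1\}\,ds$. Define $\Phi_{J+1}=0$ and

$$X_j=\chi_j+\Phi_{j+1},\qquad \Phi_j=X_j+\Delta_j\,\kappa\big((\psi_j-X_j)/\Delta_j\big).$$

The last expression is convex and nondecreasing in $(X_j,\psi_j)$, so $\Phi_j$ is a convex function of blocks $j,\dots,J$. Its gradient is a convex combination of $\nabla X_j$ and $\nabla\psi_j$. We prove two claims by downward induction on $j$.

(i) *If $\|x-x^\star\|<r_j/12$, then $\Phi_j=X_j$ near $x$. In particular, $\Phi_j(x^\star)=0$ and $\nabla\Phi_j(x^\star)=-\sigma x^\star_{\ge j}$.*

Indeed, (14) gives $\psi_j-\chi_j\le-\Delta_j/4$. The tangent inequality at $x^\star$ gives $\Phi_{j+1}\ge-\Delta_j/12$. Hence $\psi_j<X_j$.

(ii) *If the last half of block $j$ and all later blocks vanish, then $\nabla\Phi_j=\nabla\psi_j$ and $\Phi_j\le\psi_j$. In particular, $\Phi_j(0)\le2\Delta_j$.*

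Indeed, (14) gives $\psi_j-\chi_j\ge3\Delta_j/8$, and $\Phi_{j+1}(0)\le\Delta_j/8$. Hence $\psi_j-X_j\ge\Delta_j/4$. On $[1/4,\infty)$ we have $\kappa'=1$ and $\kappa(t)\le t$.

We take $\Phi=\Phi_1$ and $\nu=\sigma$. By (i), the fixed point is $x^\star$.

*Step 3: $\nabla\Phi_j$ is $2\Lambda_j$-Lipschitz.* Let $v_i=\nabla\psi_i-\nabla X_i$. Along any line with direction $\xi$, the second derivatives satisfy, almost everywhere,

$$0\le\Phi_i''\le\Lambda_i\|\xi_i\|^2+\Phi_{i+1}''+4\langle v_i,\xi\rangle^2/\Delta_i .$$

Block $k\ge i$ of $v_i$ has norm at most $3g_k\le3\cdot4^{i-k}g_i$. Young's convolution inequality gives

$$\sum_{i\ge j}\frac{4\langle v_i,\xi\rangle^2}{\Delta_i}\le144\,\sigma n_j\sum_{i\ge j}\Big(\sum_{k\ge i}4^{i-k}\|\xi_k\|\Big)^2\le256\,\sigma n_j\|\xi\|^2\le\Lambda_j\|\xi\|^2 .$$

Hence $0\le\Phi_j''\le2\Lambda_j\|\xi\|^2$, as claimed.

*Step 4: the profile.* Fix $x$. Let $j$ be the first index with $\|x-x^\star\|\ge r_j/12$, or $j=J+1$ if there is none. By (i), near $x$ the function $\Phi$ is the direct sum of $\chi_1,\dots,\chi_{j-1}$ and $\Phi_j$.

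For $i<j$, block $i$ of $\nabla\Phi(x)-\nabla\Phi(x^\star)$ is $u^\star-u(x)$ for the maximization defining $\chi_i$. Lemma A.2 and (10) then give $\operatorname{lip}\nabla\chi_i\le\ell(\Gamma(x))/4$. If $j\le J$, then (13) and (10) give

$$2\Lambda_j\le\ell(\mu r_j/12)/2\le\ell(\Gamma(x))/2 .$$

This proves (11).

*Step 5: the chain.* Going through the blocks in order, reveal the first $n_j/2$ coordinates of block $j$ one at a time. For $j<J$, reveal the rest of block $j$ together with the last of these coordinates. By (ii) and Step 1, the resulting subspaces satisfy Lemma A.1 with $N=\frac12\sum_jn_j$. The error is at least $r_J/\sqrt2>\varepsilon$. ∎

**Proof of the lower bounds in Theorem 5.1.** It suffices to bound each term separately. Lemma A.3 supplies $\mathcal T$.

*The term $R^2/q(\infty)^2$.* Suppose $q(\infty)<\infty$. Apply Lemma A.4 with $\nu=\mu$, $\lambda=1$, and $n=\lfloor(R/(144q(\infty)))^2\rfloor$. Since $\omega\to0$ as $g\to\infty$, both conditions hold for large $g$. For power profiles with $p>1$, we have $q(\infty)\le r_0p/(p-1)$, which gives the term $(R/r_0)^2$.

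*The term $L_1R$ for $p=1$.* Let $\rho=R/r_0$. Apply Lemma A.4 with $\nu=\mu$, $n=\lfloor\rho/300\rfloor$, $\lambda=n^{-1/2}$, and $g=8\mu R\sqrt n$. Then

$$144\,\omega\le144\,r_0\ln4<300\,r_0\le\lambda c .$$

Also $q(g_1)\le r_0\big(\sqrt n+\ln(1+8\rho\sqrt n)\big)$ and $c\ge300r_0\sqrt n$. So $144q(g_1)\le c$ once $\rho$ exceeds a universal constant.

*The terms for $p<1$.* Put $Y=L_1R^p\sigma^{p-1}$, and note that $q(t)\le t^{1-p}/((1-p)L_1)$.

In Lemma A.4, take $\nu=\sigma$, $\lambda=1/n$, and $g=8\sigma R\sqrt n$, so that $g_1\le eg$. Both conditions follow from $144q(eg)<R/n^{3/2}$. This holds when $n$ is a sufficiently small multiple of $Y^{2/(4-p)}$.

Now let $X=\sqrt{L_1(\mu R)^p/\sigma}$. If $X\le\mu/\sigma$, Lemma A.3 suffices. Otherwise $Y=X^2(\sigma/\mu)^p\ge X^{2-p}\ge X^{(2-p)/2}$. For $J=1$, the conditions (13) follow from $n_1\le c_pX$ and $n_1^{(2-p)/2}\le c_pY$, for some $c_p>0$. So Lemma A.5 applies with $n_1$ a sufficiently small multiple of $X$.

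*The term $\mathcal I_{1/24}$.* Since $q(t)\le t/L_0$, the second condition in (13) holds whenever $512\sigma n_j\le L_0$. Put

$$m_j=\min\big\{L_0/\sigma,\sqrt{\ell(\mu r_j/12)/\sigma}\big\},$$

and let $n_j$ be the largest even integer not exceeding $m_j/512$. Use all scales with $r_j\ge2\varepsilon$, discarding any final blocks with $n_j=0$. Lemma A.5 gives

$$\sum_jm_j\lesssim N_{\rm P}+\ln(R/\varepsilon)\lesssim N_{\rm P}.$$

The intervals $[2r_{j+1},2r_j]$, with the last one extended down to $\varepsilon$, cover $[\varepsilon,R]$. Each has logarithmic length at most $\ln16$. On the $j$-th interval, the minimum in $\mathcal I_{1/24}$ is at most $m_j$. Hence $\mathcal I_{1/24}\lesssim N_{\rm P}$. For power profiles, $\mathcal I_{1/24}\asymp\mathcal I_1\asymp\mathcal I_{12}$, which completes the proof. ∎
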